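# Influence Maximization under Fairness Budgets with Randomly Assigned Communities

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fairness budget gives each community of a social network a lower and an upper bound on its number of seeds. Compared with the best unconstrained set of $k$ seeds, an efficient fair algorithm then loses twice, once to the budgets and once to computational hardness. We ask how the two losses combine when the $n\ge 2k$ nodes are assigned to communities of given sizes uniformly at random, independently of the network. All ratios are in expectation and relative to the unconstrained optimum. If the budgets allow every community its proportional share, each loss can be a factor $1-1/e$, and multiplying them gives about $0.400$. We prove that the ratio $1-1/e-\epsilon$ is nevertheless attainable in polynomial time for every fixed $\epsilon>0$. The Fair Greedy algorithm does not attain it: its worst-case ratio over these budgets tends to $0.5838\ldots$ as $k$ grows. For arbitrary budgets we give an explicit attainable ratio. For general monotone submodular objectives, exceeding it by more than $0.032$ requires a number of value queries exponential in $k$. In this oracle model we also determine the exact asymptotic ratio when a share $q\le 1-e^{-1/2}$ of the seeds is reserved for one community. It remains $1-1/e$ if and only if that community holds at least a share $q+(1-q)\ln(1-q)$ of the population.

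**Keywords:** fairness budget; influence maximization; submodular maximization; price of fairness; random assignment; approximation algorithm

**MSC:** 68W25; 68W20; 90C27; 91D30

## 1. Introduction

Online social networks carry product recommendations, health advice and political messages from one user to the next. An organization can therefore reach a large audience by persuading a few well-placed users, called seeds. Choosing them is the Influence Maximization (IM) problem of Kempe et al. [1].

**Influence Maximization problem.** Let $V$ be a set of $n$ users, and let $f(S)$ be the expected number of users reached from the seed set $S$. For a total budget $k$, the task is to approach

$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|=k} f(S). \tag{1}$$

Under the Independent Cascade (IC) and Linear Threshold (LT) models, the ratio $1-1/e-\epsilon$ is attainable. Under IC, it is NP-hard to exceed $1-1/e$ by a constant [1,2].

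The best seeds may be concentrated in a few groups. Nguyen et al. [3] address this with the Fairness Budget Influence Maximization (FBIM) problem, which bounds the number of seeds in each target community from both sides. Their analysis compares an algorithm with the best *fair* set. Their experiments compare it with an *unconstrained* algorithm and record a spread that is 1.5 to 10 times smaller. They attribute this loss to the small, randomly selected family of target communities.

This suggests a question: *if community membership is purely random, what fraction of the unconstrained optimum can an efficient fair algorithm guarantee?* Random membership models an attribute that is unrelated to network position. It also serves as a baseline for communities extracted from the network, such as those of [3], which do not satisfy our assumption.

Even random membership has a cost. Take $k$ equal communities with one seed each. The $k$ optimal seeds fall into them like balls into bins, and only about $(1-1/e)k$ can be kept. Running an optimal algorithm for the fair problem [4] then certifies only $(1-1/e)^2\approx0.400$ of OPT. We show that the two factors need not be multiplied. Our contributions, all for random membership and $n\ge2k$, are as follows.

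- We analyze Fair Greedy, the selection rule of the algorithms FBIM1 and FBIM2 in [3]. For budgets that allow proportional shares, its ratio is at least $(1-1/\sqrt k)\,c^*$, where $c^*=0.5838\ldots$ cannot be improved (Theorems 1 and 2).

- We propose the Pool-and-Select algorithm for arbitrary budgets. Let $r(j)$ be the expected maximum number of nodes, out of $j$ given nodes, that one fair set can contain, and let
$$\alpha=\min_{k\le j\le n}\Big\{1-\big(1-r(j)/j\big)^{j/k}\Big\}.$$

  (1) The algorithm has ratio $\alpha-\epsilon$ and runs in polynomial time for fixed $\epsilon$ (Theorem 3).

  (2) For monotone submodular functions given by a value oracle, exceeding $\alpha$ by a constant needs exponentially many queries in $k$, provided the minimum is attained at $j=k$ or at some $j\ge2k$. In the remaining case we determine the threshold only to within $0.032$ (Theorems 4 and 5).

- We evaluate $\alpha$ for two families of budgets.

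  (1) If proportional shares are allowed, then $\alpha\ge1-1/e$. The classical guarantee of IM thus survives the fairness constraint (Theorem 6).

  (2) If a share $q\le1-e^{-1/2}$ of the seeds is reserved for one community, we find the exact oracle threshold as $k$ and $n/k$ grow (Theorem 7). For example, a community with 2.2% of the users can be promised 20% of the seeds without lowering the limiting guarantee.

**Organization.** Section 2 reviews related works, and Section 3 gives the definitions. Section 4 treats Fair Greedy. Section 5 presents the proposed algorithm and the query lower bound. Section 6 evaluates the guarantee for specific budgets, and Section 7 concludes.

## 2. Related Works

Two lines of research treat the two losses separately.

(1) *Approximation of the fair optimum.* Celis et al. [5] obtained the ratio $1-1/e$ for submodular objectives with bounds on disjoint groups. El Halabi et al. [6] showed that the subsets of fair sets form a matroid, so the algorithm of Calinescu et al. [4] applies. They also gave the Fair Greedy algorithm, with ratio $1/2$. Nguyen et al. [3] combined Fair Greedy with Reverse Influence Sampling [7,8]. All these guarantees are relative to the best fair set.

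(2) *Price of fairness.* Tsang et al. [9] and Becker et al. [10] compared fair and unconstrained optima for worst-case groups. Their fairness notions concern the users who are reached, rather than the seeds.

The following works are closest to our model and methods.

Soto (2013) [11] studied the matroid secretary problem with linear weights assigned to the elements at random. Our model is an offline, submodular version of this random assignment, with the unconstrained optimum as the benchmark. Our use of uniform density (Lemma 3) follows his work.

Kesselheim and Tönnis (2016) [12] proved that the greedy algorithm, run on a random fraction $p$ of the ground set, keeps a fraction $p(1-p/e-1/(ek))$ of the optimum. This already improves on multiplying two losses. In their setting, the available elements do not compete for quotas.

Filmus et al. (2024) [13] considered a single cardinality constraint with $k/n$ constant. They derived the ratio $1-(1-k/n)^{n/k}$ from the measured continuous greedy algorithm of Feldman et al. [14]. Using Vondrák's symmetry gap [15], they proved an oracle bound that matches this ratio when $n/k$ is an integer. Their problem is our case of one community, and Theorem 4 shows that their ratio is tight for every $k/n\le1/2$.

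The first stage of our algorithm is measured continuous greedy, discretized in the manner of Badanidiyuru and Vondrák [16]. Lemma 7 applies the concavity estimate of [13] to every subset of nodes. The new step rounds the resulting vector, which is computed without seeing the communities and may violate their budgets, with almost no loss. To our knowledge, the combined loss under randomly assigned fairness budgets has not been determined before.

## 3. Preliminaries

Throughout, $f:2^V\to\mathbb R_+$ is monotone and submodular with $f(\emptyset)=0$. We write $f(v|S)=f(S\cup\{v\})-f(S)$. Influence functions under IC and LT have these properties [1]. Table 1 lists the main notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $C_1,\dots,C_K$ | the communities, with $\lvert C_i\rvert=n_i$ |
| $k_i^l,\ k_i^u$ | the lower and upper budgets of $C_i$ |
| $O$ | a fixed $k$-set with $f(O)=\mathrm{OPT}$ |
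| $R(y)$ | a set containing each $v$ independently with probability $y_v$ |
| $F(y)$ | the multilinear extension $\mathbb E f(R(y))$ |
| $y(A)$ | the sum $\sum_{v\in A}y_v$ |

**Definition 1** (Template). *A template consists of integers $k\ge1$ and $0\le k_i^l\le k_i^u\le n_i$, for $i=1,\dots,K$, with $\sum_i n_i=n\ge2k$ and $\sum_ik_i^l\le k\le\sum_ik_i^u$. Given a partition of $V$ into communities of these sizes, a set $S$ is fair if $|S|=k$ and $k_i^l\le|S\cap C_i|\le k_i^u$ for all $i$. The template is proportional if $k_i^l\le kn_i/n\le k_i^u$ for all $i$.*

Nodes outside the target communities of [3] can be represented by one more community with both budgets equal to zero. The *unit template* has $K=k$, $n_i=n/k$ and $k_i^l=k_i^u=1$. It is proportional.

**Definition 2** (Extendable set [6]). *A set $S$ is extendable if $|S\cap C_i|\le k_i^u$ for all $i$ and $\sum_i\max\{|S\cap C_i|,k_i^l\}\le k$.*

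The extendable sets form a matroid whose bases are the fair sets [6]. Let $a_i=|A\cap C_i|$. Filling the lower budgets first shows that the rank of $A$ is

$$\mathrm{rk}(A)=\min\Big\{\sum_i\min\{a_i,k_i^u\},\ \ k-\sum_i(k_i^l-a_i)^+\Big\}. \tag{2}$$

**Definition 3** (RFSM and RFBIM problems). *The function $f$ and a template are fixed first. Then $(C_1,\dots,C_K)$ is drawn uniformly from the partitions with the prescribed sizes. An algorithm sees the partition and must return a fair set $S$. It has ratio $c$ if $\mathbb E f(S)\ge c\cdot\mathrm{OPT}$ for every $f$, where the expectation is over the partition and the algorithm's random choices. In Random Fair Submodular Maximization (RFSM), $f$ is given by a value oracle. In Random FBIM (RFBIM), $f$ is the influence function of a given network under IC or LT.*

**Definition 4** (Rank profile). *Let $r(j)=\mathbb E\,\mathrm{rk}(A)$ for any fixed $j$-set $A$. Put*

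$$\alpha_j=1-\Big(1-\frac{r(j)}j\Big)^{j/k},\qquad \beta=\alpha_k=\frac{r(k)}k,\qquad \alpha=\min_{k\le j\le n}\alpha_j,\qquad \bar\alpha=\min\Big\{\alpha_k,\min_{2k\le j\le n}\alpha_j\Big\}.$$

Since $r(n)=k$ and $n\ge2k$, we have $\alpha\le\bar\alpha\le\alpha_n\le3/4$.

We use the standard facts that $F$ is monotone and that $F(cy)\ge cF(y)$ for $c\in[0,1]$ [4]. The next lemma is also standard.

**Lemma 1.** *(a) For a submodular function $\varphi$ and a set $W$, the expected value of $\varphi$ on a uniform $s$-subset of $W$ is concave in $s$. In particular, $r$ is concave and $r(j)/j$ is non-increasing.*

*(b) Let $W_1,\dots,W_m$ be disjoint, and let $I$ be a union of independent uniform $s_i$-subsets of the sets $W_i$. Then $\mathbb Ef(I)\ge F(z)$, where $z$ equals $s_i/|W_i|$ on $W_i$ and zero elsewhere.*

**Proof of Lemma 1.** (a) Order $W$ at random as $w_1,w_2,\dots$. The increment $\mathbb E\varphi(w_{s+1}|w_1,\dots,w_s)$ is at most $\mathbb E\varphi(w_{s+1}|w_2,\dots,w_s)$, which equals the preceding increment.

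(b) The set $R(z)\cap W_i$ is a uniform subset of $W_i$ whose random size has mean $s_i$. By (a) and Jensen's inequality, fixing this size at $s_i$ does not decrease the expectation. Do this for one $i$ at a time. $\square$

The number $\beta$ is the loss caused by the budgets alone.

**Lemma 2.** *The best fair set has expected value at least $\beta\cdot\mathrm{OPT}$. Equality holds for $f(S)=|S\cap O|$.*

**Proof of Lemma 2.** Scan $O$ in random order, keeping each node that preserves extendability. The kept set has size $\mathrm{rk}(O)$. By symmetry, it is a uniform subset of $O$ given its size. By Lemma 1(a), its expected value is at least $\mathbb E[\mathrm{rk}(O)/k]\,f(O)$, and extending it to a fair set loses nothing. For the stated function, the best fair value is $\mathrm{rk}(O)$. $\square$

**Lemma 3.** *For a proportional template, the matroid span of any set $A$ has at most $n\cdot\mathrm{rk}(A)/k$ nodes.*

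**Proof of Lemma 3.** In (2), we have $\min\{a_i,k_i^u\}\ge ka_i/n$ and $(k_i^l-a_i)^+\le k(n_i-a_i)/n$. Hence $\mathrm{rk}(B)\ge k|B|/n$ for every set $B$. Apply this to the span of $A$. $\square$

## 4. Fair Greedy for RFSM

In this section we determine the asymptotic ratio of Fair Greedy over proportional templates. Put $b=1-1/e$. The function $1-e^{-t}(1-b(1-t))$ attains its minimum at $t^*=(e-2)/(e-1)$, and the minimum is

$$c^*=1-be^{-t^*}=0.5838\ldots$$

Consequently,

$$1-(1-c^*)e^t\le b(1-t)\quad\text{for all }t. \tag{3}$$

### 4.1. Algorithm Description

Fair Greedy [6] repeatedly adds a node of largest gain among those that keep the solution extendable. Algorithm 1 is an equivalent form that reveals the community of a node only when that node is examined. The two forms agree because a rejected node can never be added later. Ties are broken by an order of $V$ that is fixed before the partition is drawn.

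**Algorithm 1:** Fair Greedy

**Input:** $f$, the communities and their budgets. **Output:** A fair set $S$.

1. $S\leftarrow\emptyset$
2. **while** some node is unexamined **do**
3. &emsp; examine an unexamined node $v$ maximizing $f(v|S)$, and record $\rho(v)\leftarrow f(v|S)$
4. &emsp; **if** $S\cup\{v\}$ is extendable **then** $S\leftarrow S\cup\{v\}$
5. **return** $S$

### 4.2. Theoretical Analysis

The recorded gains are non-increasing in time. For a level $\lambda\ge0$, consider the nodes with $\rho(v)>\lambda$. Among them, let

- $J=J(\lambda)$ be the number of accepted nodes outside $O$;
- $A=A(\lambda)$ be the number of nodes of $O$;
- $H=H(\lambda)$ be the number of accepted nodes of $O$.

Then $f(S)=\int_0^\infty(J+H)\,d\lambda$. We compare $H$ with $X=b(1-J/k)A$.

**Lemma 4.** *For every partition, $c^*\,\mathrm{OPT}\le\int_0^\infty(J+X)\,d\lambda$.*

**Proof of Lemma 4.** Let $\gamma_i$ be the gain of the $i$-th accepted node outside $O$, and let $S'$ be the solution just before that node is examined. If there is no such node, let $\gamma_i=0$ and let $S'$ be the solution at termination. Let $P$ be the part of $O$ examined by that time.

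Adding the nodes of $S'\cup P$ in their order of examination gives $f(S'\cup P)\le\sum_{l<i}\gamma_l+\sum_{o\in P}\rho(o)$, by submodularity. Every $o\in O\setminus P$ has $f(o|S')\le\gamma_i$. Thus, for $1\le i\le k$,

$$\mathrm{OPT}\le\sum_{l<i}\gamma_l+\sum_{o\in O}\max\{\rho(o),\gamma_i\}=\int_0^\infty\big(\min\{J,i-1\}+k\mathbf 1_{i\le J}+A\mathbf 1_{i>J}\big)\,d\lambda. \tag{4}$$

Let $\kappa=1/c^*$ and $p_l=\max\{0,\kappa-(\kappa-1)e^{l/k}\}$. This sequence is non-increasing, with $p_0=1$ and $p_k=0$. Average (4) over an index $i$ with $\Pr[i>l]=p_l$. The integrand becomes

$$\sum_{l=1}^J\big(p_l+k(p_{l-1}-p_l)\big)+p_JA.$$

Since $\kappa-p_{l-1}\ge(1-1/k)(\kappa-p_l)$, each term of the sum is at most $\kappa$. By (3) and $J\le k$, we also have $p_JA\le\kappa X$. $\square$

**Lemma 5.** *For a proportional template and every fixed $\lambda$, we have $\mathbb EH\ge\mathbb EX-\mathbb EA/(2\sqrt k)$.*

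**Proof of Lemma 5.** The communities of the examined nodes determine the next node and its gain. Given this history, the unexamined nodes are exchangeable. All examined nodes lie in the span of $S$, and by Lemma 3 at least $n(1-|S|/k)$ nodes lie outside it. Hence

$$\Pr[\text{the next node is accepted}\mid\text{history}]\ge1-|S|/k. \tag{5}$$

List $O$ as $o_1,\dots,o_k$ in order of examination. Let $I_i$ indicate that $o_i$ is accepted, and let $q_i$ be its conditional expectation just before $o_i$ is examined. The event $\{i\le A\}=\{\rho(o_i)>\lambda\}$ is known at that moment. Therefore

$$M_i=\sum_{l\le i}\mathbf 1_{l\le A}(I_l-q_l)$$

is a martingale with $\mathbb EM_i^2\le\mathbb EA/4$. With $Q_i=\sum_{l\le i}q_l$, it follows that $\mathbb EH=\mathbb EQ_A$.

For $i\le A$, the solution just before $o_i$ has at most $J+Q_{i-1}+M_{i-1}$ nodes. By (5),

$$Q_i\ge(1-1/k)Q_{i-1}+(1-J/k)-|M_{i-1}|/k.$$

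Since $A\le k$, we have $k(1-(1-1/k)^A)\ge k(1-e^{-A/k})\ge bA$. Unrolling the recursion therefore gives

$$Q_A\ge X-\frac1k\sum_{i=1}^k\mathbf 1_{i\le A}|M_{i-1}|.$$

By the Cauchy–Schwarz inequality, the last sum has expectation at most $\sqrt{\mathbb EA}\sqrt{k\,\mathbb EA/4}=\sqrt k\,\mathbb EA/2$. $\square$

**Theorem 1.** *For every proportional template, Algorithm 1 has ratio at least $(1-1/\sqrt k)\,c^*$.*

**Proof of Theorem 1.** Since $A\le k$, we have $A\le X/b+J\le2(X+J)$. Lemma 5 then gives $\mathbb E(J+H)\ge(1-1/\sqrt k)\,\mathbb E(J+X)$. Integrate over $\lambda$ and apply Lemma 4. $\square$

**Theorem 2.** *There are IC networks with the unit template on which Algorithm 1 has $\mathbb Ef(S)\le(c^*+o(1))\,\mathrm{OPT}$ as $k\to\infty$.*

**Proof of Theorem 2.** Let $m=\lfloor t^*k\rfloor\le k/2$. Create $N=k(k-1)^m$ sinks, indexed by $(z_0,\dots,z_m)\in[k]\times[k-1]^m$. For each $c\in[k]$, a *column node* points to the sinks with $z_0=c$. For each $i\in[m]$, there are $k$ copies of *row $i$*, each pointing to the sinks with $z_i=1$. All edges have probability one. The number of nodes is divisible by $k$, and the column nodes give $\mathrm{OPT}\ge N$.

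Suppose that only row nodes have been accepted and that $U$ sinks are uncovered. A copy of an unused row gains $1+U/(k-1)$, a column node gains $1+U/k$, and any other node gains at most $1$. So the copies of unused rows are examined first. By (5), each is rejected with conditional probability at most $1/2$. With probability at least $1-k2^{-k}$, one copy of every row is therefore accepted. Then $U=N(1-1/(k-1))^m=(e^{-t^*}+o(1))N$.

The column nodes are examined next. The number accepted equals the number of the $k-m$ unfilled communities that contain a column node. At most $k^2+k=o(n)$ nodes are examined up to this point, so each such community is hit with probability $b+o(1)$. Hence

$$\mathbb Ef(S)\le N-U+(k-m)b\,U/k+o(\mathrm{OPT}).$$

The right-hand side equals $\big(1-e^{-t^*}(1-b(1-t^*))\big)N+o(\mathrm{OPT})\le(c^*+o(1))\,\mathrm{OPT}$. $\square$

## 5. Proposed Algorithm for RFSM and RFBIM

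In the example of Theorem 2, Fair Greedy fills communities with nodes that have many substitutes, and later rejects nodes that have none. Our algorithm first decides how likely each node should be to become a seed, and only then looks at the communities.

### 5.1. Algorithm Description

The Pool procedure works in rounds. Each round raises the probabilities of $k$ distinct nodes. Write $\Delta_v(y)=\mathbb Ef(v|R(y))$. By multilinearity, the update in line 6 increases $F(y)$ by exactly $\delta\Delta_v(y)$.

**Algorithm 2:** Pool procedure

**Input:** $f,k,\delta$. **Output:** Vectors $y^1,\dots,y^\Lambda$, where $\Lambda=\lfloor(\ln4)/\delta\rfloor$.

1. $y\leftarrow0$
2. **for** $\ell=1$ **to** $\Lambda$ **do**
3. &emsp; $B\leftarrow\emptyset$
4. &emsp; **while** $|B|<k$ **do**
5. &emsp;&emsp; choose $v\in V\setminus B$ with the largest estimate of $\Delta_v(y)$
6. &emsp;&emsp; $y_v\leftarrow y_v+\delta(1-y_v)$ and $B\leftarrow B\cup\{v\}$
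7. &emsp; $y^\ell\leftarrow y$

Each estimate averages $\lceil2k^2\delta^{-2}\ln(2\Lambda kn/\delta)\rceil$ fresh samples, all of which lie in $[0,\mathrm{OPT}]$. Call a run *accurate* if every estimate has error at most $\delta\,\mathrm{OPT}/(2k)$. By Hoeffding's inequality [17], a run is accurate with probability at least $1-\delta$.

The Select procedure groups the nodes of positive probability into a few large classes. It then tries to take a prescribed number of seeds from each class. It never evaluates $f$.

**Algorithm 3:** Select procedure

**Input:** $y,\delta$, the communities and their budgets. **Output:** A fair set.

1. Sort the support of $y$ by non-increasing value. With $g=\lfloor\delta k\rfloor$, cut it into consecutive blocks of $g$ nodes, merging any remainder into the last block.
2. Obtain $y'$ by raising each entry to the largest value in its block. Let $W_1,\dots,W_m$ be the level sets of the positive values of $y'$.
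3. $d_i\leftarrow\lfloor y'(W_i)/(1+2\delta)\rfloor$ for $i=1,\dots,m$.
4. Draw a uniform permutation $\pi$ of $V$ that preserves every $W_i$ and fixes all other nodes.
5. By a deterministic matroid intersection algorithm, find a largest $I'\subseteq\bigcup_iW_i$ that satisfies $|I'\cap W_i|\le d_i$ for all $i$ and is extendable for the communities $\pi(C_1),\dots,\pi(C_K)$.
6. **return** any fair set containing $I=\pi^{-1}(I')$.

For RFBIM, we use reverse reachable (RR) sets. A random RR set meets $S$ with probability $f(S)/n$ [7,8]. Given $\Gamma$ such sets, let $\hat f(S)$ be $n/\Gamma$ times the number of them that meet $S$. This function is monotone and submodular.

**Algorithm 4:** Pool-and-Select

**Input:** An instance and $\epsilon\in(0,1)$. **Output:** A fair set.

1. $\delta\leftarrow\epsilon/12$
2. For RFBIM, generate $\Gamma=\lceil3n\delta^{-2}\ln(2n/\delta)\rceil$ RR sets and use $\hat f$ in place of $f$.
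3. **if** $k<\delta^{-8}$ **then return** the best fair set, found by enumeration
4. $(y^1,\dots,y^\Lambda)\leftarrow\text{Pool}(f,k,\delta)$
5. **return** the best of the sets $\text{Select}(y^\ell,\delta)$ for $\ell=1,\dots,\Lambda$

### 5.2. Theoretical Analysis

Let $L$ be the largest integer with $1-(1-\delta)^L\le\alpha$. Since $\alpha\le3/4$, we have $L\le\Lambda$. If $L=0$, then $\alpha<\delta$ and the ratio claimed in Theorem 3 is trivial. We therefore assume $L\ge1$.

**Lemma 6.** *In an accurate run, $F(y^L)\ge(\alpha-4\delta)\,\mathrm{OPT}$.*

**Proof of Lemma 6.** Let $v_1,\dots,v_k$ be the choices of round $\ell$. Order $O$ so that $o_i=v_i$ whenever $v_i\in O$. Then $o_i$ is available at step $i$. The quantities $\Delta_v(y)$ do not increase as $y$ grows, so, with $y^0=0$,

$$F(y^\ell)-F(y^{\ell-1})\ge\delta\sum_{o\in O}\Big(\Delta_o(y^\ell)-\frac{\delta\,\mathrm{OPT}}k\Big)\ge\delta\big((1-\delta)\mathrm{OPT}-F(y^\ell)\big).$$

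By induction, $F(y^L)\ge(1-\delta)(1-(1+\delta)^{-L})\,\mathrm{OPT}$. The maximality of $L$ gives $1-(1-\delta)^L\ge\alpha-\delta$. Finally, $(1+\delta)^{-L}-(1-\delta)^L\le L\delta^2\le2\delta$. $\square$

The vector $y^L$ need not satisfy the rank constraints of the actual partition. It does satisfy their expectations.

**Lemma 7.** *In every run, $y=y^L$ satisfies $y_v\le\beta$ for all $v$ and $y(A)\le r(|A|)$ for all $A\subseteq V$. It takes at most $L$ positive values, and its support has between $k$ and $k/\delta$ nodes.*

**Proof of Lemma 7.** We have $y_v=1-(1-\delta)^{t_v}$, where the $t_v$ are integers with $0\le t_v\le L$ and $\sum_vt_v=Lk$. Thus $y_v\le\alpha\le\beta$. Let $|A|=j$. If $j\le k$, then $y(A)\le j\beta\le r(j)$ by Lemma 1(a). If $j\ge k$, Jensen's inequality and $(1-\delta)^L\ge1-\alpha_j$ give

$$y(A)\le j\big(1-(1-\delta)^{Lk/j}\big)\le j\big(1-(1-\alpha_j)^{k/j}\big)=r(j).$$

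The first round puts $k$ nodes in the support. Every positive entry is at least $\delta$, and $y(V)\le r(n)=k$. $\square$

**Lemma 8.** *Let $k\ge\delta^{-8}$, and fix the outcome of the Pool procedure. On input $y=y^L$, the Select procedure satisfies $\mathbb Ef(I)\ge(1-4\delta)F(y)$.*

**Proof of Lemma 8.** The Pool procedure does not see the partition, so the partition is still uniform. The partition $\mathcal C'=(\pi(C_1),\dots,\pi(C_K))$ is uniform for every value of $\pi$, and hence it is independent of $\pi$. Let $\mathrm{rk}'$ be its rank function. For $U\subseteq[m]$, write $W_U=\bigcup_{i\in U}W_i$ and $d(U)=\sum_{i\in U}d_i$.

*Step 1: the demands fit in expectation.* Blocks have fewer than $2g$ nodes. In the sorted order, therefore, $y'_s\le y_{s-2g}$ for $s>2g$, and all entries of $y'$ are at most $\beta$. If $|A|\le k$, then $y'(A)\le\beta|A|\le r(|A|)$. If $|A|>k$, then

$$y'(A)\le r(|A|)+2g\beta\le(1+2\delta)\,r(|A|).$$

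Hence $d(U)\le r(|W_U|)$ for every $U$.

*Step 2: the shortfall is small.* Let $D=d([m])-|I'|$. By the matroid intersection theorem [18], there is a set $Y$ with

$$|I'|=\mathrm{rk}'(Y)+\sum_i\min\{d_i,|W_i\setminus Y|\}.$$

For $U=\{i:|W_i\setminus Y|<d_i\}$, the right-hand side is at least $\mathrm{rk}'(W_U)+d([m]\setminus U)$. By Step 1,

$$D\le\max_UZ_U,\qquad\text{where } Z_U=r(|W_U|)-\mathrm{rk}'(W_U).$$

The variable $\mathrm{rk}'(W_U)$ is distributed as the rank of a uniform $|W_U|$-subset of a fixed matroid. Reveal this subset one element at a time. For two possible values of the next element, their transposition couples the completed subsets so that they differ by at most one exchange. Their ranks then differ by at most one. So each increment of the Doob martingale ranges over an interval of length at most one.

Hoeffding's lemma [17] and $|W_U|\le k/\delta$ now give $\mathbb Ee^{sZ_U}\le e^{s^2k/(8\delta)}$ for $s>0$. There are at most $2^L$ sets $U$, so

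$$\mathbb ED\le\min_{s>0}\Big(\frac{L\ln2}s+\frac{sk}{8\delta}\Big)=\sqrt{\frac{Lk\ln2}{2\delta}}\le\frac{\sqrt k\,\ln2}\delta.$$

Since $k\ge\delta^{-8}$, it follows that $\mathbb E(D+1)\le\sqrt k/\delta$.

*Step 3: the value is preserved.* Condition on $\mathcal C'$, which fixes $I'$ and $D$. Since $\pi$ is independent of $\mathcal C'$, the sets $I\cap W_i$ are independent uniform subsets of the classes. Their sizes are at least $d_i-D$. Each class has $y'(W_i)\ge\delta g\ge\delta^2k/2$, so

$$|I\cap W_i|\ge c\,y'(W_i),\qquad\text{where } c=\Big(1-2\delta-\frac{2(D+1)}{\delta^2k}\Big)^+.$$

By Lemma 1(b), $\mathbb E[f(I)\mid\mathcal C']\ge F(cy')\ge cF(y)$. Step 2 gives $\mathbb Ec\ge1-2\delta-2/(\delta^3\sqrt k)\ge1-4\delta$. $\square$

**Theorem 3.** *For every template, Algorithm 4 always returns a fair set and has ratio at least $\alpha-\epsilon$ for both RFSM and RFBIM. Its running time is polynomial for every fixed $\epsilon$. If $k\ge(12/\epsilon)^8$, it is polynomial in the input size and $1/\epsilon$.*

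**Proof of Theorem 3.** Fairness and the running time follow from the description. Consider RFSM first. If $k<\delta^{-8}$, Lemma 2 gives the ratio $\beta\ge\alpha$. Otherwise the run is accurate with probability at least $1-\delta$, and Lemmas 6 and 8 give the ratio $\alpha-9\delta$.

For RFBIM, we have $\mathrm{OPT}\ge k$. By the Chernoff bound, a fixed $k$-set $S$ has $|\hat f(S)-f(S)|>\delta\,\mathrm{OPT}$ with probability at most $2e^{-\delta^2\Gamma k/(3n)}\le\delta n^{-k}$. So with probability at least $1-\delta$, no $k$-set has such an error. The function $\hat f$ is independent of the partition, and the RFSM bound applies to it. Passing back to $f$ costs $\delta$ for the optimum, $\delta$ for the output and $\delta$ for the failure event. The ratio is thus at least $\alpha-12\delta$. $\square$

### 5.3. Optimality of the Ratio

The lower bound hides the optimum in a set of $j$ nodes, following the method of [15,19]. The function we use allows a non-integer value of $j/k$.

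**Theorem 4.** *Fix a template and $\epsilon>0$. Any algorithm for RFSM with ratio $\bar\alpha+\epsilon$ makes at least $(\epsilon/4)e^{\epsilon^2k/8}-1$ value queries in the worst case.*

**Proof of Theorem 4.** If $\bar\alpha=\beta$, no such algorithm exists by Lemma 2. The same is true if $\bar\alpha+\epsilon>1$. Otherwise, let $\bar\alpha=\alpha_j$ with $a=j/k\ge2$, and put $\eta=\epsilon/2$. Fix a $j$-set $W$ and a uniform $k$-subset $P\subseteq W$. For $S\subseteq V$, let

$$x_1=\frac{|S\cap P|}k,\qquad x_2=\frac{|S\cap(W\setminus P)|}{j-k},\qquad z=\frac{x_1+(a-1)x_2}a=\frac{|S\cap W|}j.$$

Write $\xi_1=1-x_1+(a-1)\eta/a$ and $\xi_2=1-x_2-\eta/a$, and define

$$f_P(S)=\phi(x_1,x_2)=\begin{cases}1-(1-z)^a,&x_1-x_2\le\eta,\\[2pt] 1-\xi_1\xi_2^{a-1},&x_1-x_2\ge\eta.\end{cases}$$

Both $\xi_1$ and $\xi_2$ are positive in the second region. The gradients in the two regions are

$$\big((1-z)^{a-1},\ (a-1)(1-z)^{a-1}\big)\qquad\text{and}\qquad\big(\xi_2^{a-1},\ (a-1)\xi_1\xi_2^{a-2}\big).$$

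On the common boundary, $\xi_1=\xi_2=1-z$, so $\phi$ is continuously differentiable. Because $a\ge2$, both partial derivatives are non-negative and non-increasing in each variable. Hence $f_P$ is monotone and submodular. Moreover, $f_P(\emptyset)=0$, $f_P\le1$ and $f_P(P)\ge1-\eta$.

Suppose that the algorithm makes at most $Q$ queries. Fix the partition and the algorithm's random choices, and run it on $f_0(S)=1-(1-z)^a$. The queries and the output $S_0$ of this run do not depend on $P$. For any fixed set, $x_1$ and $x_2$ are means of at least $k$ draws without replacement, and both have expectation $z$. By [17], $\Pr[x_1-x_2>\eta]\le2e^{-\eta^2k/2}$.

Except with probability $2(Q+1)e^{-\eta^2k/2}$, the run on $f_P$ is therefore identical and has value $f_0(S_0)$. Since $|S_0\cap W|\le\mathrm{rk}(W)$, Jensen's inequality gives $\mathbb Ef_0(S_0)\le\alpha_j$. Averaging over $P$, we obtain

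$$\bar\alpha+\epsilon/2\le(\bar\alpha+\epsilon)(1-\eta)\le\bar\alpha+2(Q+1)e^{-\epsilon^2k/8}.\qquad\square$$

For fixed $\epsilon$, this number of queries is superpolynomial when $k/\log n\to\infty$. Theorems 3 and 4 then match whenever $\alpha=\bar\alpha$. In all other cases they are close.

**Theorem 5.** *Every template satisfies $\bar\alpha-\alpha<0.032$.*

**Proof of Theorem 5.** Write $1-\bar\alpha=w^2=e^{-\theta}$ with $w>0$, so that $0\le\theta\le\ln4$. Then $r(k)\ge k(1-w^2)$ and $r(2k)\ge2k(1-w)$. Let $j=ak$ with $1<a<2$. The concavity of $r$ and Hoeffding's lemma give

$$1-\frac{r(j)}j\le\frac{2-a}a\,w^2+\frac{2(a-1)}a\,w\le w^{2/a}e^{(\ln w)^2/8}.$$

Raising this to the power $a\le2$ yields $\bar\alpha-\alpha_j\le e^{-\theta}(e^{\theta^2/16}-1)$. This bound is the product of $\theta^2e^{-\theta}$ and $(e^{\theta^2/16}-1)/\theta^2$, both of which increase on $(0,\ln4]$. Its value at $\ln4$ is $0.0319\ldots$ $\square$

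Theorems 3–5 use only the matroid property of the extendable sets. They therefore hold for every matroid of rank $k\le n/2$, given by an independence oracle, whose elements are relabeled uniformly at random.

## 6. Evaluation for Specific Budgets

This section evaluates the guarantee analytically. Put $h(a)=a(1-e^{-1/a})<1$. By Definition 4,

$$\alpha_j\ge1-1/e\iff r(j)\ge k\,h(j/k). \tag{6}$$

### 6.1. Proportional Budgets

**Theorem 6.** *For every proportional template, Algorithm 4 has ratio at least $1-1/e-\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for RFBIM under IC has ratio $1-1/e+\epsilon$ for a fixed $\epsilon>0$, whatever polynomial-time rule assigns a template to $(n,k)$.*

**Proof of Theorem 6.** By Lemma 3, $r(j+1)-r(j)\ge1-r(j)/k$. Hence $r(j)\ge k(1-e^{-j/k})$. By (6) and Theorem 3, it suffices to show that $e^a(1-h(a))\ge1$ for $a\ge1$.

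Equality holds at $a=1$, and the derivative of the left-hand side is $e^a(1-h(a)-h'(a))$. With $z=1/a\in(0,1]$, we have

$$1-h(a)=\frac{z-1+e^{-z}}z\ge\frac z2-\frac{z^2}6\ge\frac z3,\qquad h'(a)=1-(1+z)e^{-z}\le\Big(1-\frac2e\Big)z<\frac z3.$$

The second bound uses the convexity of $1-(1+z)e^{-z}$ on $[0,1]$. The derivative is thus positive, which proves the first claim.

An algorithm for RFBIM becomes a randomized algorithm for IM with the same ratio if we draw the partition ourselves. The second claim follows from the hardness of IM [1,2]. Its hard instances come from maximum coverage and satisfy $n\ge2k$ once the elements are replicated. $\square$

### 6.2. Seeds Reserved for One Community

Consider two communities with $n_1=\nu n$, $k_1^l=qk$, $k_2^l=0$ and $k_i^u=\min\{n_i,k\}$. Thus a share $q$ of the seeds is promised to a share $\nu$ of the users.

**Theorem 7.** *Fix rational numbers $0<q\le1-e^{-1/2}$ and $0<\nu<1$, and let $\nu^*=q+(1-q)\ln(1-q)$. As $k\to\infty$ and $n/k\to\infty$, with $qk$ and $\nu n$ integers, both $\alpha$ and $\bar\alpha$ converge to*

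$$\tau=\begin{cases}1-1/e,&\nu\ge\nu^*,\\[2pt] 1-\max_{a\ge1}\big(1-\nu-\frac{1-q}a\big)^a,&\nu<\nu^*.\end{cases}$$

*In the second case, $\tau<1-1/e$.*

**Proof of Theorem 7.** Let $j=ak\ge k$. By (2), $r(j)=k-\mathbb E(qk-Y)^+$, where $Y$ is hypergeometric with mean $\mu=\nu j$ and variance at most $\mu$. We claim that

$$(qk-\mu)^+\le\mathbb E(qk-Y)^+\le(qk-\mu)^++\sqrt k.$$

The first inequality is Jensen's. For $\mu\le k$, the second follows from $\mathbb E|Y-\mu|\le\sqrt\mu$. For $\mu>k$, use in addition $(qk-Y)^+\le(k/\mu)(\mu-Y)^+$.

Put $\psi(a)=\min\{1,1-q+\nu a\}\ge1/2$ and $T(a)=1-(1-\psi(a)/a)^a$. The claim and the concavity of $s\mapsto1-(1-s)^a$ give

$$(1-2/\sqrt k)\,T(a)\le\alpha_j\le T(a).$$

Since $T$ is continuous, $\alpha\to\inf_{a\ge1}T(a)$ and $\limsup\bar\alpha\le\inf_{a\ge2}T(a)$. As $\alpha\le\bar\alpha$, it remains to show that both infima equal $\tau$.

With $z=1/a$, the inequality $T(a)\ge1-1/e$ is equivalent to $\nu\ge1-e^{-z}-(1-q)z$. The right-hand side has maximum $\nu^*$, attained at $z^*=-\ln(1-q)\le1/2$.

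**Case 1.** $\nu\ge\nu^*$. Then $T\ge1-1/e$ everywhere, and $T(a)\to1-1/e$ as $a\to\infty$. Both infima equal $1-1/e$.

**Case 2.** $\nu<\nu^*$. Then $T(1/z^*)<1-1/e$. Let $G_\nu(a)=a\ln(1-\nu-(1-q)/a)$. Because $\nu^*<q$, this function is defined on $[1,\infty)$. It is concave and tends to $-\infty$. Where $\psi(a)=1$, both $T$ and $1-e^{G_\nu}$ are at least $1-1/e$, and elsewhere they coincide. Hence $\inf_{a\ge1}T=\tau<1-1/e$, and every maximizer of $G_\nu$ minimizes $T$.

The concave function $G_{\nu^*}$ attains its maximum $-1$ at $1/z^*\ge2$, so $G'_{\nu^*}(2)\ge0$. Furthermore, for $\nu\le\nu^*$,

$$\frac{\partial}{\partial\nu}G_\nu'(2)=\frac{\nu-q}{(1-\nu-(1-q)/2)^2}<0.$$

Thus $G_\nu'(2)\ge0$, and $G_\nu$ has a maximizer $a\ge2$. So the two infima agree. $\square$

### 6.3. Discussion

Table 2 compares our ratios with the bound $(1-1/e)\beta$, which follows from Lemma 2 and the best guarantee relative to the fair optimum [4,5].

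**Table 2.** Limiting ratios against the unconstrained optimum as $k,\,n/k\to\infty$. The last column is attained up to $\epsilon$ for both problems and is the query threshold for RFSM.

| Template | Budgets alone, $\beta$ | Product, $(1-1/e)\beta$ | This paper |
|---|---|---|---|
| Unit | 0.632 | 0.400 | 0.632 |
| $q=0.2,\ \nu=0.03$ | 0.830 | 0.525 | 0.632 |
| $q=0.2,\ \nu=0.01$ | 0.810 | 0.512 | 0.605 |
| $q=0.3,\ \nu=0.06$ | 0.760 | 0.480 | 0.632 |
| $q=0.3,\ \nu=0.01$ | 0.710 | 0.449 | 0.556 |

The two losses arise on different instances. Budgets hurt most when the optimal seeds have no substitutes, whereas computation is hardest when they are hidden among many substitutes. The parameter $j/k$ in $\alpha_j$ measures the number of candidates per optimal seed.

The rows with $\nu=0.01$ show that an intermediate number of candidates can be worse than both extremes. The threshold can therefore lie strictly below $\min\{\beta,1-1/e\}$. It also need not increase with $\beta$: the unit template has the smallest $\beta$ in the table and still retains $1-1/e$.

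Some assumption on membership is necessary. Take $k$ disjoint out-stars with $n/k$ nodes each and edge probabilities one. If all centers lie in one community of the unit template, every fair set reaches at most a fraction $1/k+k/n$ of the optimum.

## 7. Conclusions and Future Work

We studied fairness budgets relative to the unconstrained optimum when communities are assigned at random. For proportional budgets, Pool-and-Select keeps the ratio $1-1/e-\epsilon$ in expectation, while the asymptotic worst-case ratio of Fair Greedy is $0.5838\ldots$. For arbitrary budgets, the rank profile determines the value-oracle threshold exactly when $\alpha=\bar\alpha$, and to within $0.032$ otherwise.

Three questions remain open. The first is the exact threshold when $\alpha_j$ is minimized only for $k<j<2k$. The second is whether explicitly given networks admit better ratios for non-proportional budgets, since Theorem 4 concerns general submodular functions. The third is whether the enumeration for $k<(12/\epsilon)^8$ can be avoided, as it currently makes the guarantee a theoretical one.

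## References

1. Kempe, D.; Kleinberg, J.; Tardos, É. Maximizing the spread of influence through a social network. *Theory Comput.* **2015**, *11*, 105–147.
2. Feige, U. A threshold of ln n for approximating set cover. *J. ACM* **1998**, *45*, 634–652.
3. Nguyen, B.-N.T.; Pham, P.N.H.; Le, V.-V.; Snášel, V. Influence maximization under fairness budget distribution in online social networks. *Mathematics* **2022**, *10*, 4185.
4. Calinescu, G.; Chekuri, C.; Pál, M.; Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* **2011**, *40*, 1740–1766.
5. Celis, L.E.; Huang, L.; Vishnoi, N.K. Multiwinner voting with fairness constraints. In Proceedings of IJCAI, 2018.
6. El Halabi, M.; Mitrović, S.; Norouzi-Fard, A.; Tardos, J.; Tarnawski, J. Fairness in streaming submodular maximization: Algorithms and hardness. In Proceedings of NeurIPS, 2020.
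7. Borgs, C.; Brautbar, M.; Chayes, J.; Lucier, B. Maximizing social influence in nearly optimal time. In Proceedings of SODA, 2014; pp. 946–957.
8. Tang, Y.; Xiao, X.; Shi, Y. Influence maximization: Near-optimal time complexity meets practical efficiency. In Proceedings of SIGMOD, 2014; pp. 75–86.
9. Tsang, A.; Wilder, B.; Rice, E.; Tambe, M.; Zick, Y. Group-fairness in influence maximization. In Proceedings of IJCAI, 2019; pp. 5997–6005.
10. Becker, R.; D'Angelo, G.; Ghobadi, S. On the cost of demographic parity in influence maximization. In Proceedings of AAAI, 2023.
11. Soto, J.A. Matroid secretary problem in the random-assignment model. *SIAM J. Comput.* **2013**, *42*, 178–211.
12. Kesselheim, T.; Tönnis, A. Submodular secretary problems: Cardinality, matching, and linear constraints. *arXiv* **2016**, arXiv:1607.08805.
13. Filmus, Y.; Schwartz, R.; Smal, A.V. Separating coverage and submodular: Maximization subject to a cardinality constraint. *arXiv* **2024**, arXiv:2411.05553.
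14. Feldman, M.; Naor, J.; Schwartz, R. A unified continuous greedy algorithm for submodular maximization. In Proceedings of FOCS, 2011; pp. 570–579.
15. Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* **2013**, *42*, 265–304.
16. Badanidiyuru, A.; Vondrák, J. Fast algorithms for maximizing submodular functions. In Proceedings of SODA, 2014; pp. 1497–1514.
17. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
18. Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*; Gordon and Breach: New York, NY, USA, 1970; pp. 69–87.
19. Nemhauser, G.L.; Wolsey, L.A. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* **1978**, *3*, 177–188.
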